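\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\oL}{\overline{\Lambda}}
\newcommand{\uL}{\underline{\Lambda}}
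\newcommand{\ol}{\overline{\lambda}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\SVD}{\mathrm{SVD}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for Generalized Tensor Decomposition on Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyu, Xia and Zhang fit latent space models of higher-order networks by projected gradient descent on Grassmannians. Their main theorem says that the iteration converges linearly until it reaches the statistical error. We give a short and elementary proof. A least-squares description of the subspace distance handles both singular value decompositions in the algorithm, and one telescoping operator handles the three gradient steps together. The proof permits larger step sizes, asks less of the initialization and of the signal, and removes a rank factor from the error. The printed theorem needs two corrections when the ranks are large. Both agree with what the original proof uses, and an example shows that the statement is false if either is omitted.
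\end{abstract}

\section{Introduction}
{\it Higher-order networks} record interactions among more than two entities. Hypergraphs, multi-layer networks and dynamic networks are examples, and each can be stored as a binary tensor. \citet{LXZ}, abbreviated LXZ below, model such a tensor by passing a tensor of low Tucker rank through a link function. The Tucker factors are the {\it latent positions} of the entities. To estimate them, LXZ alternate exact minimization over the core with a gradient step on the factors. After that step each factor is orthonormalized, clipped row by row, and orthonormalized again. Their Theorem~1 gives linear convergence and an error bound, and their results on specific networks are deduced from it.

Related algorithms have been studied widely. Optimization on Grassmannians was used for matrix completion by \citet{KMO} and for tensor completion by \citet{XY}. For general losses, \citet{HWZ} analyze gradient descent on the core and factors jointly, and they measure noise by the functional used here. \citet{CLX} and \citet{CDXY} analyze Riemannian gradient descent on tensors of fixed rank. Closest in spirit to this note is \citet{Vas}, who simplified the analysis by \citet{NV} of a method that alternates gradient steps and minimization in column-wise matrix sensing. Like us, these two papers track the sine distance between subspaces and compare the exact minimizer with the projected truth. All of these results concern other iterations, and we know of no proof of the LXZ theorem besides the original.

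The original proof follows three aligning rotations and a separate core error. It splits the descent term into five tensors and expands the squared tensor error into its cross terms. It then controls the first orthonormalization by estimating singular values, and the second by a perturbation series for spectral projectors and a formula for geodesics. Two observations make these steps unnecessary. The sine distance from the range of a matrix $X$ to that of $U^*$ is at most $\fro{U^*-XB}$ for {\it every} $B$, so orthonormalization needs no perturbation analysis. For the natural choice of $B$, the three factor gradients and the optimality of the core combine into one inner product $\ip{\nabla\ell}{\bDelta-L\bDelta}$, where $\bDelta$ is the tensor error and $L$ is an explicit operator of small norm. The curvature of the loss $\ell$ applies to this expression directly.

This note makes three contributions. First, it gives a self-contained proof that uses only convexity and basic linear algebra. Second, the same proof yields a stronger result, Theorem~\ref{thm:main}, of which the LXZ theorem is the special case in Corollary~\ref{cor:LXZ}. Third, it identifies two necessary corrections to the printed statement (Remark~\ref{rem:printed} and Proposition~\ref{prop:lower}).

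Several ingredients are borrowed. Expanding the square in the gradient step and using first-order optimality of the core are kept from LXZ. So is treating row clipping as a convex projection; see also \citet{CW}. The telescoping sum of projections comes from the analysis of the higher-order SVD \citep{VVM}, and the four-term orthogonal splitting in Section~\ref{sec:grad} is that of the Tucker tangent space \citep{KL}. Locating a convex minimizer by looking along a segment is a standard device \citep{HP}.

\paragraph{Notation and tensor preliminaries} Let $\OO_{n,r}$ be the set of $n\times r$ matrices with orthonormal columns. The spectral norm, Frobenius norm, largest row norm and largest absolute entry are written $\|\cdot\|$, $\fro{\cdot}$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$. For $X\in\R^{n\times r}$, $\SVD(X)\in\OO_{n,r}$ is the left factor of a thin singular value decomposition. For a third-order tensor $\bX$, $\cM_k(\bX)$ is its mode-$k$ unfolding, and ${\rm rank}(\bX)$ is the triple of ranks of the unfoldings. The largest and smallest nonzero singular values among the three unfoldings are $\oL(\bX)$ and $\uL(\bX)$. The mode product is defined by $\cM_k(\bX\times_kM)=M\cM_k(\bX)$, and $\bC\cdot\llbracket U_1,U_2,U_3\rrbracket=\bC\times_1U_1\times_2U_2\times_3U_3$. For a square matrix $M_k$ attached to mode $k$ we abbreviate $\bX\times_kM_k$ to $M_k\bX$. Products in different modes commute, and no mode product increases the rank.

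\section{The Latent Space Model}
We observe $\bA\in\{0,1\}^{n_1\times n_2\times n_3}$ with $\E\bA=g(\bTheta^*)$, where the known link $g:\R\to(0,1)$ acts entrywise. With $N=n_1n_2n_3$, the parameter is
$$
\bTheta^*=\sqrt N\,\bC^*\cdot\llbracket U_1^*,U_2^*,U_3^*\rrbracket,\qquad U_k^*\in\OO_{n_k,r_k},\qquad {\rm rank}(\bTheta^*)=\br=(r_1,r_2,r_3).
$$
Thus $\bC^*$ is the interaction tensor of LXZ, and their latent positions are the rows of $\sqrt{n_k}\,U_k^*$. Put
$$
\ul=\uL(\bTheta^*)=\sqrt N\,\uL(\bC^*),\qquad \ol=\oL(\bTheta^*),\qquad \kappa_0=\ol/\ul,\qquad \bar r=\max_kr_k .
$$

\section{Likelihood Estimation by Projected Gradient Descent}
Let $f_1=-\log g$ and $f_0=-\log(1-g)$. The negative log-likelihood is $\ell(\bX)=\sum_if_{\bA_i}(\bX_i)$, where $i$ runs over all entries. The algorithm has a step size $\eta$, clipping levels $\delta_k$ and a core radius $\xi$. It starts from $U_k^{(0)}\in\OO_{n_k,r_k}$ with $\|U_k^{(0)}\|_{2,\infty}\le\delta_k$. Given $U_k=U_k^{(t)}$, one iteration runs as follows.
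\begin{itemize}
\item {\it Core step.} Choose $\bC$ to minimize $\ell(\bC\cdot\llbracket U_1,U_2,U_3\rrbracket)$ over $\fro{\bC}\le\xi$, and set $\bTheta=\bC\cdot\llbracket U_1,U_2,U_3\rrbracket$.
\item {\it Gradient step.} Set $\check U_k=\SVD(U_k-\eta G_k)$, where $G_k$ is the partial gradient of the same function with respect to $U_k$. By the chain rule,
\begin{equation}\label{eq:grad}
\ip{G_k}{Y}=\ip{\nabla\ell(\bTheta)}{\bTheta\times_k(YU_k^\top)}\qquad\text{for all }Y\in\R^{n_k\times r_k}.
\end{equation}
\item {\it Regularization step.} Set $U_k^{(t+1)}=\SVD(\Reg_{\delta_k}(\check U_k))$, where $\Reg_\delta$ shortens every row longer than $\delta$ to length $\delta$.
\end{itemize}
The error is measured by
$$
\D_t^2=\sum_{k=1}^3d(U_k^{(t)},U_k^*)^2,\qquad d(U,U^*)=\min_{O\in\OO_{r,r}}\fro{U-U^*O}.
$$
The score $\bZ=\nabla\ell(\bTheta^*)$ has mean zero, and the noise level is
$$
\Err=\sup\{\ip{\bZ}{\bX}:\ \fro{\bX}\le1,\ {\rm rank}(\bX)\le\br\}.
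$$
LXZ take the supremum over rank exactly $\br$. The value is the same, because for any core $\bC$ the core $\bC+y\bC^*$ has rank $\br$ for all but finitely many $y\in\R$.

\section{Convergence and Error Bounds}
\subsection{Regularity conditions and basic properties}
\begin{assumption}\label{as:link}
The functions $f_0,f_1$ are convex and twice differentiable, and $0<\gamma_\alpha\le f_0'',f_1''\le\beta_\alpha$ on $[-\alpha,\alpha]$.
\end{assumption}
\begin{assumption}\label{as:theta}
$\|U_k^*\|_{2,\infty}\le\mu_0(r_k/n_k)^{1/2}$ for each $k$, and $\oL(\bC^*)\le\alpha\mu_0^{-3}(r_1r_2r_3)^{-1/2}$.
\end{assumption}
These are the two assumptions of LXZ, whose $g_+$ and $g_-$ are $f_1''$ and $f_0''$. We have written convexity out. It follows when their curvature condition holds at every level $\alpha$, as it does for the logistic and probit links. We use it only on the feasible set of the core step, where LXZ use strong convexity.

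We take $\delta_k=\mu_0(r_k/n_k)^{1/2}$. Assumption~\ref{as:theta} then enters only through
\begin{equation}\label{eq:incoh}
\|U_k^*\|_{2,\infty}\le\delta_k,\qquad \ol\,\delta_1\delta_2\delta_3\le\alpha .
\end{equation}
Larger levels $C_k'\delta_k$ are therefore covered by replacing $\alpha$ with $C_1'C_2'C_3'\alpha$. Throughout, $\gamma=\gamma_\alpha/2$ and $\beta=2\beta_\alpha$. Each of the next three lemmas is proved in a few lines in Section~\ref{sec:proofs}.

\begin{lemma}[Curvature]\label{lem:curv}
Under Assumptions~\ref{as:link}--\ref{as:theta} there is $\epsilon\in(0,1/10]$, depending only on $\alpha$ and $g$, with the following property. If $\|\bX\|_\infty\le\alpha(1-\epsilon)^{-4}$, then
$$
\nabla\ell(\bX)=\bZ+H(\bX-\bTheta^*),
$$
where the linear operator $H=H_{\bX}$ multiplies each entry by a number in $[\gamma,\beta]$.
\end{lemma}

\begin{lemma}[Orthonormalization and clipping]\label{lem:svd}
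Fix $U^*\in\OO_{n,r}$. For $U\in\OO_{n,r}$ write $d(U)=d(U,U^*)$ and $s(U)=\fro{(I-UU^\top)U^*}$.
\begin{enumerate}[label=(\roman*)]
\item $s(\SVD(X))\le\fro{U^*-XB}$ for all $X\in\R^{n\times r}$ and $B\in\R^{r\times r}$.
\item $s(U)^2\le d(U)^2\le s(U)^2+s(U)^4$.
\item If $\|U^*\|_{2,\infty}\le\delta$ and $u=s(U)^2\le1/3$, then $U^+=\SVD(\Reg_\delta(U))$ satisfies
$$
d(U^+)^2\le(1+3u)u,\qquad \|U^+\|_{2,\infty}\le\delta/(1-\sqrt{2u}).
$$
\end{enumerate}
\end{lemma}

Given factors $U_k\in\OO_{n_k,r_k}$, define
\begin{equation}\label{eq:proj}
\begin{gathered}
P_k=U_kU_k^\top,\qquad Q_k=I-P_k,\qquad P_k^*=U_k^*U_k^{*\top},\qquad P=P_1P_2P_3,\\
s_k=\fro{Q_kU_k^*},\qquad s=(s_1^2+s_2^2+s_3^2)^{1/2}.
\end{gathered}
\end{equation}

\begin{lemma}[Telescoping]\label{lem:L}
The operator $L=Q_1P_1^*+P_1Q_2P_2^*+P_1P_2Q_3P_3^*$ on tensors satisfies
\begin{enumerate}[label=(\roman*)]
\item $\fro{L\bX}\le s\,\oL(\bX)\le s\fro{\bX}$ for every $\bX$;
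\item $L\bTheta^*=\bTheta^*-P\bTheta^*$;
\item $L\bX=\sum_kQ_kP_k^*\bX$ whenever $P\bX=\bX$.
\end{enumerate}
\end{lemma}

\subsection{Error bounds under the general model}
Let $c_*=\epsilon^2\gamma/\beta^2$, a constant that depends only on $\alpha$ and $g$. The following theorem is deterministic: it applies to every $\bA$ that meets its conditions.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:link}--\ref{as:theta} hold, and let $\delta_k=\mu_0(r_k/n_k)^{1/2}$, $\xi\ge\fro{\bTheta^*}$ and $0<\eta\le c_*/\ol^2$. Put
$$
\rho=\frac{\eta\gamma_\alpha\ul^2}{8},\qquad \cR=\frac{320\,\Err^2}{\gamma_\alpha^2\,\ul^2}.
$$
If $\D_0^2\le\rho/9$ and $\cR\le\rho/9$, then
$$
\D_t^2\le(1-\rho)^t\,\D_0^2+\cR\qquad\text{for all }t\ge0 .
$$
\end{theorem}

The hypotheses of LXZ give a special case.

\begin{corollary}[Theorem 1 of LXZ]\label{cor:LXZ}
Let Assumptions~\ref{as:link}--\ref{as:theta} hold, with $\delta_k$ and $\xi$ as in Theorem~\ref{thm:main}. Take any constants $0<c_2<c_3<\min\{c_*,1\}$, $0<c_1\le c_2\gamma_\alpha/72$ and $C_1\ge18/\gamma_\alpha$. Suppose that
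$$
{\rm(a)}\quad\D_0^2\le\frac{c_1}{\kappa_0^8\bar r},\qquad\qquad
{\rm(b)}\quad\frac{\sqrt N\,\uL(\bC^*)}{\Err}\ge\frac{C_1\kappa_0^4\bar r}{\min\{\sqrt{c_1},c_2\}}.
$$
For any $\eta_0\in[c_2,c_3]$ and $m\in[1,\bar r]$, the step size $\eta=\eta_0/(m\kappa_0^4\ul^2)$ gives
$$
\D_t^2\le\Big(1-\frac{\eta_0\gamma_\alpha}{8m\kappa_0^4}\Big)^t\D_0^2+\frac{C_2\,\Err^2}{N\uL^2(\bC^*)}\qquad\text{for all }t\ge0,
$$
where $C_2=320/\gamma_\alpha^2$. In particular,
$$
\D_t^2\le\frac{(C_2+1)\,\bar r\,\Err^2}{N\uL^2(\bC^*)}\qquad\text{once}\qquad t\ge\frac{16m\kappa_0^4}{\eta_0\gamma_\alpha}\log\frac{N\uL(\bC^*)}{\bar r\,\Err}.
$$
\end{corollary}

The further hypothesis $\beta_\alpha\le\gamma_\alpha^2/(6\kappa_0^2)$ of LXZ is not needed, and the statistical term in the first bound is smaller than theirs by the factor $\bar r$. At its largest step size, Theorem~\ref{thm:main} requires only $\D_0\lesssim\kappa_0^{-1}$ and $\ul/\Err\gtrsim\kappa_0$, and it gives $\rho\asymp\kappa_0^{-2}$. The implied constants depend only on $\alpha$ and $g$.

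\begin{remark}[Comparison with the printed statement]\label{rem:printed}
We refer to the arXiv version of LXZ. Their proof begins by multiplying $\bC^*$ by $\sqrt N$, and we read their step size on that scale, as $\eta_0/(\bar r\kappa_0^4\ul^2)$. We take the unspecified absolute constants in $\delta_k$ to be $1$. Beyond these conventions there are two corrections.

{\it The contraction factor.} LXZ print the factor $1-\eta_0\gamma_\alpha/(8\kappa_0^6)$. Their proof arrives at $1-\eta\gamma_\alpha\ul^2/8$, which is our $1-\rho$ and equals $1-\eta_0\gamma_\alpha/(8\bar r\kappa_0^4)$ at their step size. Corollary~\ref{cor:LXZ} covers both versions. The choice $m=\bar r$ gives the printed step size, and also the printed factor if $\bar r\le\kappa_0^2$. The choice $m=\min\{\bar r,\kappa_0^2\}$ gives the printed factor for all ranks.

{\it The core radius.} LXZ print $\xi=C_4'\alpha\mu_0^3(N/(r_1r_2r_3))^{1/2}$ with $C_4'$ absolute. Their proof tests the optimality of the core against a rotation of the true core, which requires $\xi\ge\fro{\bTheta^*}$. We state this condition and allow every such $\xi$. Since $\fro{\bTheta^*}\le\ol\min_k\sqrt{r_k}$, the printed radius qualifies when $C_4'\mu_0^6\ge\min_k\sqrt{r_k}$. A constant $C_4'$ therefore suffices for bounded ranks.
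\end{remark}

\subsection{A lower bound for a specific model}
The next result shows that both corrections are needed. It plays no part in the proof of Theorem~\ref{thm:main}. Take independent entries, $g(x)=(1+e^{-10x})^{-1}$ and $\alpha=1/10$. Assumption~\ref{as:link} holds with $\gamma_\alpha=19$ and $\beta_\alpha=25$, so that $\beta_\alpha\le\gamma_\alpha^2/6$.

\begin{proposition}\label{prop:lower}
Fix $C_1',C_2',C_3'>0$ and put $\mu_0=\max\{1,2/\min_kC_k'\}$. Fix also $r\ge1$, $d_0\in(0,1/10]$ and $h,\tau>0$. There are models satisfying Assumption~\ref{as:theta}, with $n_k=n\to\infty$, $r_k=r$, $\kappa_0=1$, $\fro{\bTheta^*}=\alpha\mu_0^{-3}\sqrt r\,(n/r)^{3/2}$ and $\Err/\ul=o_P(1)$, that have the following property. For $\delta_k=C_k'\mu_0(r/n)^{1/2}$, $\eta=h/\ul^2$ and $\xi=\tau\fro{\bTheta^*}$, some admissible initialization has $\D_0=d_0$ and
$$
\D_1^2\ge\big(1-200\,h\min\{\tau,2\}\big)\D_0^2-o_P(1).
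$$
\end{proposition}

Here (a) holds for small $d_0$, condition (b) holds with probability tending to one, and the statistical term vanishes in the limit. The printed step size has $h=\eta_0/r$, so $\D_1^2\ge(1-400\eta_0/r)\D_0^2-o_P(1)$ for every $\tau$. For $r\ge200$ this contradicts the printed factor $1-19\eta_0/8$. The printed radius has $\tau=C_4'\mu_0^6/\sqrt r$. For large $r$ this contradicts even the corrected factor $1-19h/8$, for every $h$.

\section{Concluding remarks}
The proof treats the gradient step in the sine distance and uses aligned factors only for clipping. Passing between the two distances costs a fourth-order term, and that term is the only reason the conditions on $\D_0$ and $\cR$ involve $\rho$. Like the theorem of LXZ, the result is local and takes a good initialization as given.

\section{Proofs}\label{sec:proofs}
Every entry of $\bX=\bC\cdot\llbracket U_1,U_2,U_3\rrbracket$ has the form $u_1^\top\cM_1(\bC)(u_2\otimes u_3)$, where $u_k^\top$ is a row of $U_k$. For orthonormal factors this gives
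\begin{equation}\label{eq:entry}
\|\bX\|_\infty\le\oL(\bX)\prod_{k=1}^3\|U_k\|_{2,\infty}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:curv}}
By \eqref{eq:incoh} and \eqref{eq:entry}, $\|\bTheta^*\|_\infty\le\alpha$. So it suffices to show, for $f\in\{f_0,f_1\}$, that the difference quotient of $f'$ between $x\ne y$ lies in $[\gamma,\beta]$ when $|x|\le\alpha$ and $|y|\le\alpha(1-\epsilon)^{-4}$. For $|y|\le\alpha$ this is the mean value theorem. For $y>\alpha$ the quotient is a convex combination of those over $[x,\alpha]$ and $[\alpha,y]$. The latter tends to $f''(\alpha)\in[2\gamma,\beta/2]$ as $y\downarrow\alpha$, so it lies in $[\gamma,\beta]$ if $\epsilon$ is small. The case $y<-\alpha$ is symmetric.\qed

\subsection{Proof of Lemma~\ref{lem:svd}}
(i) The columns of $XB$ lie in the range of $\SVD(X)$, and orthogonal projection gives the nearest point of that range.

(ii) Let $\sigma_i\in[0,1]$ be the singular values of $U^\top U^*$. Then $s(U)^2=\sum_i(1-\sigma_i^2)$ and $d(U)^2=2\sum_i(1-\sigma_i)$. Hence $d(U)^2-s(U)^2=\sum_i(1-\sigma_i)^2$, which lies between $0$ and $s(U)^4$.

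(iii) Let $O$ attain $d(U)$ and put $X=\Reg_\delta(U)$. Clipping projects each row onto a ball that contains every row of $U^*O$. Thus $\fro{X-U^*O}\le d(U)$, and (i) with $B=O^\top$ gives $s(U^+)\le d(U)$. Applying (ii) twice,
$$
d(U^+)^2\le(u+u^2)+(u+u^2)^2\le u+3u^2 .
$$
All $r$ singular values of $X$ are at least $1-d(U)\ge1-\sqrt{2u}$. Writing the SVD as $X=U^+\Sigma V^\top$, we get $\|U^+\|_{2,\infty}=\|XV\Sigma^{-1}\|_{2,\infty}\le\delta/(1-\sqrt{2u})$.\qed

\subsection{Proof of Lemma~\ref{lem:L}}
The projections $Q_1$, $P_1Q_2$, $P_1P_2Q_3$ have mutually orthogonal ranges and sum to $I-P$. Orthogonality gives $\fro{L\bX}^2\le\sum_k\fro{Q_kP_k^*\cM_k(\bX)}^2\le s^2\,\oL(\bX)^2$, which is (i). The sum gives (ii), because $P_k^*\bTheta^*=\bTheta^*$. For (iii), move each $P_j$ with $j<k$ past $Q_kP_k^*$ and use $P_j\bX=\bX$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Notation and induction hypothesis}
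We prove by induction that
\begin{equation}\label{eq:ind}
\D_t^2\le\rho/9,\qquad \|U_k^{(t)}\|_{2,\infty}\le\delta_k/(1-\epsilon)\quad(k=1,2,3).
\end{equation}
This holds at $t=0$. Assume it at time $t$, and use the notation \eqref{eq:proj} for $U_k=U_k^{(t)}$. Lemma~\ref{lem:svd}(ii) gives $s\le\D_t$. Since $\rho=\eta\gamma\ul^2/4$ and $\eta\ol^2\le\epsilon^2\gamma/\beta^2$, we have $\rho/9\le(\epsilon\gamma/(6\beta))^2$. Both $s^2$ and $\cR=80\,\Err^2/(\gamma\ul)^2$ are at most $\rho/9$, so
\begin{equation}\label{eq:small}
\beta s\le\frac{\epsilon\gamma}{6},\qquad \Err\le\frac{\epsilon\gamma\ol}{6},\qquad 24\eta\ol^2\le\frac{\gamma}{4\beta^2},\qquad \rho\le\frac{\epsilon^2}{4}.
\end{equation}

\subsubsection{Size of the fitted tensor (Core step)}
The tensor $\bTheta$ minimizes $\ell$ over the convex set $\cF=\{\bX:P\bX=\bX,\ \fro{\bX}\le\xi\}$. This set contains $P\bTheta^*$, so $\bG=\nabla\ell(\bTheta)$ satisfies
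\begin{equation}\label{eq:opt}
\ip{\bG}{\bTheta-P\bTheta^*}\le0 .
\end{equation}
If $\bX\in\cF$ and $\fro{\bX-P\bTheta^*}\le\epsilon\ol$, then $\oL(\bX)\le(1+\epsilon)\ol$. By \eqref{eq:incoh}, \eqref{eq:entry} and \eqref{eq:ind}, it follows that $\|\bX\|_\infty\le\alpha(1-\epsilon)^{-4}$. Hence Lemma~\ref{lem:curv} applies at every such $\bX$.

We claim that $\bTheta$ is such a point. Otherwise the open segment from $P\bTheta^*$ to $\bTheta$ contains a point $\bX=P\bTheta^*+\bY$ with $\fro{\bY}=\epsilon\ol$. The convex function $\ell$ is nonincreasing along this segment, so $\ip{\nabla\ell(\bX)}{\bY}\le0$. On the other hand, ${\rm rank}(\bY)\le\br$ and $\bX-\bTheta^*=\bY-L\bTheta^*$. Lemmas~\ref{lem:curv} and~\ref{lem:L}(i) and \eqref{eq:small} then give the contradiction
$$
\ip{\nabla\ell(\bX)}{\bY}\ge\big(\gamma\epsilon\ol-\beta s\ol-\Err\big)\fro{\bY}>0 .
$$
This proves the claim. Writing $\bDelta=\bTheta-\bTheta^*$ and $x=\fro{\bDelta}$, we conclude that
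\begin{equation}\label{eq:core}
\bG=\bZ+H\bDelta,\qquad \oL(\bTheta)\le2\ol .
\end{equation}

\subsubsection{Contraction of the sine distance (Gradient step)}\label{sec:grad}
Define $\check s_k$ and $\check s$ from the factors $\check U_k$ as in \eqref{eq:proj}. Apply Lemma~\ref{lem:svd}(i) with $X=U_k-\eta G_k$ and $B=U_k^\top U_k^*$. Since $\|B\|\le1$,
$$
\check s_k^2\le\fro{Q_kU_k^*+\eta G_kB}^2\le s_k^2+2\eta\ip{G_k}{Q_kP_k^*U_k}+\eta^2\fro{G_k}^2 .
$$
By \eqref{eq:grad} and $P_k\bTheta=\bTheta$, the inner product equals $\ip{\bG}{Q_kP_k^*\bTheta}$. Summing over $k$ with Lemma~\ref{lem:L}(iii),
\begin{equation}\label{eq:square}
\check s^2\le s^2+2\eta\ip{\bG}{L\bTheta}+\eta^2\sum_k\fro{G_k}^2 .
\end{equation}

The main step is the following identity, which is immediate from Lemma~\ref{lem:L}(ii):
$$
\bT:=(\bTheta-P\bTheta^*)-L\bTheta=\bDelta-L\bDelta .
$$
The first form writes $\bT$ as the sum of $\bTheta-P\bTheta^*$ and the three tensors $-Q_kP_k^*\bTheta$. These four tensors have rank at most $\br$. They are mutually orthogonal, because they lie in the ranges of $P_1P_2P_3$, $Q_1P_2P_3$, $P_1Q_2P_3$ and $P_1P_2Q_3$. Their norms therefore sum to at most $2\fro{\bT}$, and the second form gives $2\fro{\bT}\le2(1+s)x\le3x$. Thus $|\ip{\bZ}{\bT}|\le3x\,\Err$. Using \eqref{eq:opt}, \eqref{eq:core} and Lemma~\ref{lem:L}(i),
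\begin{equation}\label{eq:descent}
-\ip{\bG}{L\bTheta}\ \ge\ \ip{\bG}{\bT}\ =\ \ip{H\bDelta}{\bDelta-L\bDelta}+\ip{\bZ}{\bT}\ \ge\ (\gamma-\beta s)x^2-3x\,\Err .
\end{equation}

If $\fro{Y}=1$, the tensor $\bTheta\times_k(YU_k^\top)$ has rank at most $\br$ and Frobenius norm at most $2\ol$. So \eqref{eq:grad} and \eqref{eq:core} give $\fro{G_k}\le2\ol(\beta x+\Err)$. By \eqref{eq:small},
$$
\eta\sum_k\fro{G_k}^2\le24\eta\ol^2(\beta^2x^2+\Err^2)\le\frac{\gamma x^2}{4}+\frac{\Err^2}{\gamma}.
$$
Insert this and \eqref{eq:descent} into \eqref{eq:square}. With $2\beta s\le\gamma/4$ and $6x\,\Err\le\gamma x^2/2+18\,\Err^2/\gamma$, we obtain
$$
\check s^2\le s^2-\eta\gamma x^2+19\eta\,\Err^2/\gamma .
$$
Finally, $Q_k\bTheta=0$ gives $x\ge\fro{Q_k\bTheta^*}\ge\ul s_k$ for each $k$, so $x^2\ge\ul^2s^2/3$. Since $\rho\cR=20\eta\,\Err^2/\gamma$,
\begin{equation}\label{eq:contract}
\check s^2\le\Big(1-\frac{4\rho}{3}\Big)s^2+\frac{19}{20}\rho\cR\le\frac{\rho}{9}.
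\end{equation}

\subsubsection{Closing the induction (Regularization step)}
Apply Lemma~\ref{lem:svd}(iii) to each $\check U_k$, with $u=\check s_k^2\le\rho/9$. By \eqref{eq:small} we have $\sqrt{2u}\le\epsilon$, which gives the row bound in \eqref{eq:ind} at time $t+1$. Also, by \eqref{eq:contract}, $s\le\D_t$ and $\rho\le1/400$,
$$
\D_{t+1}^2\le\Big(1+\frac{\rho}{3}\Big)\check s^2\le(1-\rho)\D_t^2+\rho\cR .
$$
The right side is at most $\rho/9$, so the induction is complete. Iterating this inequality proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:LXZ}}
We have $\eta\ol^2=\eta_0/(m\kappa_0^2)\le c_*$ and $\rho=\eta_0\gamma_\alpha/(8m\kappa_0^4)$, so $\rho/9\ge c_1/(\bar r\kappa_0^4)$. This is at least $\D_0^2$ by (a). It is at least $\cR$ because (b) gives $\cR\le c_1/(\bar r^2\kappa_0^8)$. Theorem~\ref{thm:main} now gives the first bound. For the stated values of $t$,
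$$
(1-\rho)^t\le e^{-\rho t}\le\frac{\bar r}{N}\cdot\frac{\bar r\,\Err^2}{N\uL^2(\bC^*)}.
$$
The second bound follows, since $\bar r\le N$ and $\D_0\le1$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
{\it The model.} Split $\{1,\dots,n\}$ into $r$ blocks of even size $b=n/r$. Let $\bTheta^*$ equal $\theta=\alpha\mu_0^{-3}$ when all three indices lie in the same block, and $0$ otherwise. Each $U_k^*$ is the matrix $U$ of normalized block indicators, and $\ul=\ol=\theta b^{3/2}$. The entries of $M=\cM_1(\bZ)$ are independent, centered and bounded, so $\E\|M\|^4\le\E\fro{MM^\top}^2=O(n^5)$. Hence $\Err\le\sqrt r\,\|M\|=o_P(\ul)$.

Obtain $V$ from $U$ by reversing the sign on half of each block, and put $U(\phi)=U\cos\phi+V\sin\phi$. Its rows have norm at most $(2/b)^{1/2}\le\delta_k$, and $d(U(\phi),U)=2\sqrt r\sin(\phi/2)$ for $0\le\phi\le\pi/2$. Start from $(U(\phi),U,U)$, where $\phi\in(0,1/4)$ is chosen so that $\D_0=d_0$.

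{\it One iteration with $\E\ell$ in place of $\ell$.} The expected loss is a sum of strictly convex functions of the individual core entries. The off-diagonal ones are minimized at $0$. By symmetry the optimal core is diagonal, with a common entry $b^{3/2}z$. Up to an additive constant the loss is then $rb^3F(z,\phi)$, where
$$
F(z,\phi)=\tfrac12\big(f(zw_+)+f(zw_-)\big),\qquad w_\pm=\cos\phi\pm\sin\phi\in(\tfrac12,\tfrac32),\qquad f'(y)=10\big(g(y)-g(\theta)\big).
$$
The constraint is $|z|\le\tau\theta$, and $\partial_zF$ is negative for $z\le0$ and positive for $z\ge2\theta$. So at the minimizer $0\le z\le\theta\min\{\tau,2\}$ and $z\,\partial_zF\le0$. Since $0<f''\le25$, we have $|f'(zw_\pm)|\le50\theta$ and $|f'(zw_+)-f'(zw_-)|\le100\theta\phi$. Therefore
$$
|\partial_\phi F|=\frac z2\Big|\sum_\pm f'(zw_\pm)(-\sin\phi\pm\cos\phi)\Big|\le100z\theta\phi .
$$
By the block structure, $G_1$ is a linear combination of $U$ and $V$. Differentiating $rb^3F$ identifies the coefficients:
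$$
U(\phi)-\eta G_1=pU(\phi)-qU(\phi+\pi/2),\qquad p=1-\eta b^3z\,\partial_zF\ge1,\qquad q=\eta b^3\partial_\phi F .
$$
This matrix is a positive multiple of $U(\psi)$, where $|\psi-\phi|\le|q|\le\omega\phi$ and $\omega=100h\min\{\tau,2\}$. Clipping leaves $U(\psi)$ unchanged. The claim is trivial if $\omega\ge1/2$. Otherwise concavity of the sine gives $d(U(\psi),U)^2\ge(1-\omega)^2\D_0^2\ge(1-2\omega)\D_0^2$.

{\it Returning to $\ell$.} For this link, $\ell(\bX)=\E\ell(\bX)+\ip{\bZ}{\bX}$. The scaled core $b^{-3/2}\bC$ ranges over a fixed ball. On that ball $b^{-3}\ell$ is a fixed strictly convex function plus a linear form of norm at most $b^{-3/2}\Err=o_P(1)$. Its minimizer thus converges in probability to the one found above.

The part of $\eta G_1$ that comes from $\E\ell$ has the form $UB_1+VB_2$, where the $r\times r$ matrices $B_1,B_2$ are fixed continuous functions of the scaled core. The part that comes from $\bZ$ has Frobenius norm at most $\eta\xi\,\Err=o_P(1)$, by \eqref{eq:grad}. Hence $\eta G_1$ differs from its value above by $o_P(1)$. Lemma~\ref{lem:svd}(i) and (iii), with $U(\psi)$ in the role of $U^*$, give $d(U_1^{(1)},U(\psi))=o_P(1)$. The triangle inequality for $d$ completes the proof.\qed

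\end{document}
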